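# Linear convergence of the $L^2$-projected gradient method for bang-bang problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bang-bang control problems grow quadratically in $L^1$ but not in $L^2$. This led G. Wachsmuth and Walter to a linearly convergent $L^1$-proximal gradient method, whereas the known rates for the usual $L^2$-projected gradient method are sublinear. We ask whether the change of norm is needed. Under their hypotheses, and without convexity, we prove that the usual method with backtracking converges linearly once the upper bound on its stepsize is removed. With any such bound, the residual has the exact order $k^{-2}$. A weighted version of the analysis covers the Dirichlet problem on a square. There we exhibit problems on which the $L^2$-method converges linearly and the $L^1$-method, with its stepsize bound, cannot. A further example shows that the measure condition on the adjoint state cannot be omitted.

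*Keywords:* gradient projection, bang-bang control, Polyak–Łojasiewicz–Kurdyka property, unbounded stepsizes.

*2020 Mathematics Subject Classification:* 49K30, 49M05, 65K10, 90C48.

## 1. Introduction

We study box-constrained problems
$$\min_{u\in U} f(u),\qquad U:=\{u\in L^2(\Omega)\mid 0\le u\le 1\},\tag{P}$$
on a finite measure space $(\Omega,\mu)$. The function $f$ may be nonconvex, and its gradient is Lipschitz continuous from $L^1$ to $L^\infty$. The main example is the optimal control of a semilinear elliptic equation without control cost. A common hypothesis on a local minimizer $\bar u$ is that $\bar p:=\nabla f(\bar u)$ satisfies
$$\mu(\{|\bar p|\le\varepsilon\})\le C\varepsilon\qquad\forall\varepsilon>0.\tag{S}$$
Then $\bar u$ is bang-bang, and quadratic growth can be expected in $L^1$. It fails in $L^2$ unless $\bar p$ is bounded away from zero, as one sees by flipping $\bar u$ on $\{|\bar p|\le\varepsilon\}$.

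To exploit this growth, [Wachsmuth and Walter 2025], cited as [WW] below, analyze the iteration
$$u_{k+1}\in\operatorname*{arg\,min}_{v\in U}\Big[\langle\nabla f(u_k),v\rangle+\frac{L_k}{2}\|v-u_k\|_{L^1}^2\Big],\qquad L_k\ge L_a>0.\tag{1.1}$$
They obtain linear convergence from the Polyak–Łojasiewicz–Kurdyka (PŁK) property in $L^1$, which they characterize by a second-order condition. Their theorem gives no such rate for the classical iteration
$$u_{k+1}=\operatorname{proj}_{[0,1]}\big(u_k-t_k\nabla f(u_k)\big).\tag{1.2}$$
Nevertheless, in their experiments [WW, Section 7.5], method (1.2) with backtracking reaches a dual gap of $10^{-8}$ within 59 to 91 iterations on every mesh. This suggests the following question.

*Does the $L^2$-method profit from the $L^1$-geometry, although it never uses the $L^1$-norm?*

It does. Let $T_k:=\sum_{j<k}t_j$. Roughly speaking, the $k$-th update $d$ is supported in a layer of measure $O(1/T_k)$ around the switching set. Hence $\|d\|_{L^1}^2\lesssim\|d\|_{L^2}^2/T_k$, and the line search accepts a step proportional to $T_k$. Thus $T_k$ grows geometrically unless the algorithm forbids it. We prove the following.

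(i) *Backtracking.* Under (S), quadratic growth and the PŁK property in $L^1$, method (1.2) with backtracking and no stepsize bound converges linearly (Theorem 5.3). This covers the setting of [WW, Section 7]. With a stepsize bound, a continuous starting point and a nonempty switching set, the residual there has the exact order $k^{-2}$ (Theorem 7.1). If (S) holds uniformly along the iterates, the method attains the usual rates for every $L^1$-Łojasiewicz exponent in $[\frac12,1)$, also at saddle points and nonisolated minimizers (Theorem 4.2).

(ii) *Prescribed steps.* Locally, all stepsizes that do not exceed a small multiple of $1+T_k$ give an error $O(1/T_k)$, and this order is exact (Theorem 6.2 and Proposition 5.4). No line search is needed, and (S) can be replaced by a weaker, weighted condition.

(iii) *Neither method dominates.* For the Dirichlet problem on a square with a bounded target, (S) always fails. Method (1.1) is then not linearly convergent if it starts with the wrong value near a corner, while (1.2) can be (Theorem 7.2). In the presence of a singular region, the roles can be reversed (Example 7.4).

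### 1.1. Related work

The Armijo rule along the projection arc is due to [Bertsekas 1976]. Enlarging the trial step between iterations is also standard, see [Nesterov 2013]. Rates for (1.2) under growth conditions go back to [Dunn 1981]. For convex problems with quartic growth in $L^2$, the resulting bound is $O(k^{-2})$. For bang-bang control with bounded stepsizes, [Preininger and Vuong 2018] prove sublinear rates and their sharpness. Linear rates are known on strongly convex feasible sets [Veliov and Vuong 2020], but $U$ is not such a set in $L^2$. We are not aware of an earlier linear rate for (1.2) under (S).

For convex bang-bang problems, the conditional gradient method converges linearly, see [Dunn 1979; Kunisch and Walter 2021]. Error bounds in terms of an accumulated stepsize appear in [Pörner and Wachsmuth 2016] for an implicit Bregman iteration, each step of which solves a regularized control problem.

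Geometrically growing steps are known to produce fast rates elsewhere. Examples are policy gradient methods [Xiao 2022; Liu et al. 2023] and smooth, finite-dimensional problems with quartic growth [Davis, Drusvyatskiy and Jiang 2024]. The last work alternates short steps with long Polyak steps and obtains a nearly linear rate. Our argument rests instead on the shrinking support of the updates.

### 1.2. Outline

Section 2 fixes the setting, and Section 3 states the method with its basic properties. Section 4 treats a uniform version of (S), Section 5 the condition (S) itself, and Section 6 its weighted version. Elliptic control problems and counterexamples follow in Section 7.

## 2. Notation & standing assumptions

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle p,u\rangle:=\int pu\,d\mu$, and $B_R(\bar u):=\{u\in U\mid\|u-\bar u\|_1\le R\}$. Pointwise statements hold almost everywhere. Other constant bounds $u_a<u_b$ reduce to $0$ and $1$ by an affine substitution, which only rescales constants and stepsizes.

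**Assumption 2.1.** There are a map $\nabla f\colon U\to L^\infty(\Omega)$ and $M>0$ such that, for all $u,v\in U$,
$$f(v)-f(u)=\int_0^1\langle\nabla f(u+s(v-u)),v-u\rangle\,ds,\qquad\|\nabla f(u)-\nabla f(v)\|_\infty\le M\|u-v\|_1.$$

This is assumed throughout. It implies
$$|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|\le\tfrac M2\|v-u\|_1^2.\tag{2.1}$$

Let $u\in U$ and $p=\nabla f(u)$. We define $m(u)$ as $u$ on $\{p>0\}$, as $1-u$ on $\{p<0\}$, and as $0$ elsewhere. The *moving set*, the *slope* and the *dual gap* are
$$Z(u):=\{m(u)>0\},\qquad\rho(u):=\|p\,\chi_{Z(u)}\|_\infty,\qquad\Psi(u):=\max_{v\in U}\langle p,u-v\rangle=\int|p|\,m(u)\,d\mu.$$
We call $u$ stationary if $\Psi(u)=0$. Both $f$ and $\Psi$ are bounded and $L^1$-continuous on $U$, and $\Psi(u)\le\rho(u)\mu(Z(u))$.

The slope is the smallest $\rho\ge0$ such that
$$\langle p,u-v\rangle\le\rho\,\|u-v\|_1\qquad\forall v\in U.\tag{2.2}$$
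It equals the stationarity measure $\inf_\xi\|p+\xi\|$ of [WW], where $\xi$ ranges over the normals to $U$ at $u$ and the norm is the dual one. Indeed, each normal $\xi$ yields (2.2) with $\rho=\|p+\xi\|$. Conversely, $\xi=\operatorname{proj}_{[-\rho(u),\rho(u)]}(p)-p$ is a normal, and it lies in $C_0(\Omega)$ whenever $p$ does.

The next inequality is well known for $w\equiv1$, cf. [Casas, Wachsmuth and Wachsmuth 2017, Proposition 2.7]. For a measurable weight $w\colon\Omega\to(0,1]$, put $\|h\|_w:=\int w|h|\,d\mu$.

**Lemma 2.2.** *If $\int_{\{|p|\le\varepsilon\}}w\,d\mu\le C\varepsilon$ for all $\varepsilon>0$ and $|h|\le1$, then $\int|p||h|\,d\mu\ge\|h\|_w^2/(4C)$.*

*Proof.* The integral is at least $\varepsilon(\|h\|_w-C\varepsilon)$. Take $\varepsilon=\|h\|_w/(2C)$. ∎

## 3. A projected gradient method with growing steps

For $u\in U$, $p=\nabla f(u)$ and $t>0$, let $d:=\operatorname{proj}_{[0,1]}(u-tp)-u$. Then
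$$|d|=\min\{t|p|,m(u)\},\qquad D(u,t):=-\langle p,d\rangle=\int|p||d|\,d\mu\ge\frac1t\|d\|_2^2.\tag{3.1}$$
Fix $\sigma\in(0,\frac12]$. We admit either of the acceptance tests
$$f(u+d)\le f(u)+\langle p,d\rangle+\frac1{2t}\|d\|_2^2,\tag{Q}$$
$$f(u+d)\le f(u)-\sigma D(u,t).\tag{A}$$
By (3.1), test (Q) implies test (A).

**Algorithm 3.1.** Choose one of the tests, $u_0\in U$, $t_{-1}>0$, $\gamma>1$, $\zeta\in(0,1)$, and a bound $\bar t\in(0,\infty]$. For $k=0,1,\dots$, let $t_k$ be the first of the numbers
$$\zeta^n\min\{\gamma t_{k-1},\bar t\},\qquad n=0,1,\dots,$$
that passes the test at $u_k$. Define $u_{k+1}$ by (1.2).

With (Q) and $\bar t=1/L_a$, this is the rule of [WW, Remark 3.7] in $L^2$. Our only change is to allow $\bar t=\infty$. We abbreviate
$$p_k=\nabla f(u_k),\quad d_k=u_{k+1}-u_k,\quad Z_k=Z(u_k),\quad\rho_k=\rho(u_k),\quad D_k=D(u_k,t_k).$$

**Lemma 3.2.** *Algorithm 3.1 is well defined, $\inf_kt_k>0$, and*
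$$f(u_k)-f(u_{k+1})\ge\sigma D_k,\qquad t_k\ge\min\Big\{\gamma t_{k-1},\ \frac{\zeta}{M\mu(Z_k)},\ \bar t\Big\}.\tag{3.2}$$

*Proof.* Every trial update $d$ vanishes outside $Z_k$, so $\|d\|_1^2\le\mu(Z_k)\|d\|_2^2$. By (2.1), each $t$ with $tM\mu(Z_k)\le1$ passes (Q), and hence (A). This gives (3.2). The uniform lower bound follows by induction from $\mu(Z_k)\le\mu(\Omega)$. ∎

The next lemma locates the moving set. It holds for arbitrary positive stepsizes, with the convention $1/0=\infty$.

**Lemma 3.3.** *Let $(u_k)_k$ satisfy (1.2), let $k\le n$, and suppose that $\|p_j-\hat p\|_\infty\le\eta$ for $k\le j\le n$. Then*
$$Z_n\subset\{|\hat p|\le\eta+s\},\qquad s:=\min\Big\{\rho_k,\ \frac1{T_n-T_k}\Big\}.$$

*Proof.* Suppose $\hat p(x)>\eta+s$. Then $p_j(x)>s\ge0$ for $k\le j\le n$, and therefore
$$u_n(x)=\Big(u_k(x)-\sum_{j=k}^{n-1}t_jp_j(x)\Big)_+.$$
If $s=\rho_k$, then $x\notin Z_k$, so $u_k(x)=0$. Otherwise the sum exceeds $1$. In both cases $u_n(x)=0$ and $p_n(x)>0$, so $x\notin Z_n$. The other sign is symmetric. ∎

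We also need some properties of the $L^1$-step, cf. [WW, Lemmas 3.8 and 3.10]. This step exists because $U$ is weakly compact in $L^2$.

**Lemma 3.4.** *Let $u\in U$, $p=\nabla f(u)$ and $L>0$. Let $v$ minimize $\langle p,\cdot\rangle+\frac L2\|\cdot-u\|_1^2$ over $U$, and put $\delta:=\|v-u\|_1$. Then*
$$\langle p,u-v\rangle\ge L\delta^2,\qquad\rho(v)\le(L+M)\delta,\qquad v=u\ \text{ on }\{|p|<L\delta\}.$$

*Proof.* For $z\in U$, compare $v$ with $v+s(z-v)$, use the convexity of the norm, and let $s\searrow0$. This gives
$$\langle p,z-v\rangle+L\delta\,(\|z-u\|_1-\delta)\ge0.$$
The choice $z=u$ proves the first claim. The triangle inequality yields $\langle p,v-z\rangle\le L\delta\|v-z\|_1$, so the second claim follows from Assumption 2.1 and (2.2). For the third, take $z=u$ on $\{|p|<L\delta\}$ and $z=v$ elsewhere. ∎

## 4. Convergence results under a uniform measure condition

In this section, $(u_k)_k$ is generated by Algorithm 3.1 with $\bar t=\infty$, and we assume
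$$\mu(\{|p_k|\le\varepsilon\})\le C\varepsilon\qquad\forall\varepsilon>0,\ k\ge0.\tag{4.1}$$
No growth condition is imposed. We first show that a fixed number of $L^2$-steps acts like one step of a descent method in $L^1$.

**Lemma 4.1.** *Let $B:=MC/\zeta$ and $a_k:=\max\{\rho_k,1/(Bt_k)\}$. There are an integer $N\ge1$ and $c_1,c_2>0$, depending only on $M,C,\gamma,\zeta,\sigma$, such that*
$$V_k:=f(u_k)+c_1a_k^2\qquad\text{and}\qquad\ell_k:=\sum_{j=k}^{k+N-1}\|d_j\|_1$$
*satisfy*
$$V_k-V_{k+N}\ge c_2(\ell_k^2+a_k^2)\qquad\forall k\ge0.\tag{4.2}$$

*Proof.* Put $b_k:=1/(Bt_k)$. By (4.1), we have $\mu(Z_n)\le C\rho_n$. Hence (3.2) gives
$$b_n\le\max\{b_{n-1}/\gamma,\ \rho_n\}.\tag{4.3}$$
Choose an integer $N_1\ge2B$ with $\gamma^{N_1}\ge2$, and set $N:=2N_1$. Fix $k$ and let $\hat a:=a_k+M\ell_k$. For $k\le n\le k+N$, Lemma 3.3 with $\hat p=p_n$ yields
$$\rho_n\le M\ell_k+\min\{\rho_k,\ 1/(T_n-T_k)\}.\tag{4.4}$$
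In particular $\rho_n\le\hat a$, and then $b_n\le\hat a$ by (4.3) and induction.

For $k+N_1\le n\le k+N$, it follows that $T_n-T_k\ge N_1/(B\hat a)\ge2/\hat a$. Thus (4.4) improves to $\rho_n\le M\ell_k+\hat a/2$ for these $n$. Applying (4.3) $N_1$ times gives the same bound for $b_{k+N}$. Consequently,
$$a_{k+N}\le\tfrac12a_k+\tfrac32M\ell_k,\qquad a_{k+N}^2\le\tfrac12a_k^2+\tfrac92M^2\ell_k^2.$$

On the other hand, Lemma 2.2 gives $D_j\ge\|d_j\|_1^2/(4C)$. Therefore $f(u_k)-f(u_{k+N})\ge c_0\ell_k^2$ with $c_0:=\sigma/(4CN)$. The claim follows with $c_1:=c_0/(9M^2)$ and $c_2:=\frac12\min\{c_0,c_1\}$. ∎

**Theorem 4.2.** *In the setting of this section, the following holds.*

(i) *We have $\sum_k\rho_k^2<\infty$ and $\sum_k\Psi(u_k)<\infty$. In particular, $\min_{j\le k}\rho_j=o(k^{-1/2})$ and $\min_{j\le k}\Psi(u_j)=o(k^{-1})$.*

(ii) *Let $\bar u$ be an $L^1$-accumulation point. Suppose that, for some $\vartheta\in[\frac12,1)$ and $\lambda,R>0$,*
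$$(f(u)-f(\bar u))_+^\vartheta\le\lambda\rho(u)\qquad\forall u\in B_R(\bar u).$$
*Then $\sum_k\|d_k\|_1<\infty$ and $u_k\to\bar u$ in $L^1$. If $\vartheta=\frac12$, the values and the iterates converge R-linearly. Otherwise,*
$$f(u_k)-f(\bar u)=O\big(k^{-1/(2\vartheta-1)}\big),\qquad\|u_k-\bar u\|_1=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big).$$

*Proof.* (i) Summing (4.2) over each residue class modulo $N$ gives $\sum_ka_k^2<\infty$. Moreover, $\Psi(u_k)\le C\rho_k^2$.

(ii) We apply the argument of [Attouch and Bolte 2009] to $V_k$. Normalize $f(\bar u)=0$. Then $f(u_k)\searrow0$, $a_k\to0$ and $0<V_k\to0$. Since $2\vartheta\ge1$, there is $K$ such that $V_k^\vartheta\le Ka_k$ for all large $k$ with $u_k\in B_R(\bar u)$. For these $k$, concavity and (4.2) imply
$$V_k^{1-\vartheta}-V_{k+N}^{1-\vartheta}\ge(1-\vartheta)\frac{2c_2\ell_ka_k}{Ka_k}=:\frac{\ell_k}{K'}.$$
Choose a large $k_0$ with $\|u_{k_0}-\bar u\|_1+K'V_{k_0}^{1-\vartheta}\le R$. By induction, all $u_{k_0+iN}$ lie in $B_R(\bar u)$, and $\sum_{j\ge k_0}\|d_j\|_1\le K'V_{k_0}^{1-\vartheta}$. Hence $u_k\to\bar u$. For all large $k$, we now have
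$$\|u_k-\bar u\|_1\le K'V_k^{1-\vartheta},\qquad V_{k+N}\le V_k-c_2K^{-2}V_k^{2\vartheta}.$$
For $\vartheta=\frac12$, this is a contraction. For $\vartheta>\frac12$, convexity gives $V_{k+N}^{1-2\vartheta}\ge V_k^{1-2\vartheta}+(2\vartheta-1)c_2K^{-2}$. The rates follow. ∎

## 5. Linear convergence under structural assumptions at the limit

Condition (S) need not be stable under perturbations of $\bar p$, so it does not imply (4.1). We now impose it only at the limit. Write $r(u):=f(u)-f(\bar u)$.

**Assumption 5.1.** The point $\bar u\in U$ satisfies (S), and there are $\theta,\lambda,R>0$ such that
$$\theta\|u-\bar u\|_1^2\le r(u)\le\lambda\rho(u)^2\qquad\forall u\in B_R(\bar u).$$

These two inequalities are quadratic growth and the PŁK property in $L^1$. We first transfer the second one to the $L^2$-step, using the $L^1$-step as a competitor.

**Lemma 5.2.** *Under Assumption 5.1, there are $R_1\in(0,R]$ and $\kappa=\kappa(M,\lambda)>0$ such that*
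$$\Psi(u)\ge D(u,t)\ge\kappa\min\{r(u),\ t\,r(u)^{3/2}\}\qquad\forall u\in B_{R_1}(\bar u),\ t>0.$$

*Proof.* The first inequality holds by the definition of $\Psi$. Take $v$ and $\delta$ from Lemma 3.4 with $L=M$, and put $G:=\langle p,u-v\rangle$. Then $M\delta^2\le G\le\Psi(u)$. Since $\Psi$ is continuous and $\Psi(\bar u)=0$, we have $v\in B_R(\bar u)$ if $R_1$ is small. By (2.1) and $\rho(v)\le2M\delta$,
$$r(u)\le r(v)+G+\tfrac M2\delta^2\le\big(4\lambda M+\tfrac32\big)G.\tag{5.1}$$
The $L^2$-step minimizes $\langle p,\cdot-u\rangle+\frac1{2t}\|\cdot-u\|_2^2$ over $U$. We compare it with $u+s(v-u)$ for $s\in[0,1]$. Since $\|v-u\|_2^2\le\delta\le\sqrt{G/M}$, this gives
$$D(u,t)\ge sG-\frac{s^2}{2t}\sqrt{G/M}.$$
For $s=\min\{1,t\sqrt{MG}\}$, the right-hand side is at least $sG/2$. Now use (5.1). ∎

**Theorem 5.3.** *Let $(u_k)_k$ be generated by Algorithm 3.1. Suppose that a weak $L^2$-accumulation point $\bar u$ satisfies Assumption 5.1. Then*
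$$\|u_k-\bar u\|_1^2+r(u_k)+\Psi(u_k)=\begin{cases}O(q^k)&\text{if }\bar t=\infty,\\ O(k^{-2})&\text{if }\bar t<\infty,\end{cases}$$
*where $q\in(0,1)$ depends only on $M,C,\theta,\lambda,\gamma,\zeta,\sigma$.*

*Proof.* Put $e_k:=\|u_k-\bar u\|_1$ and $r_k:=r(u_k)$.

*Step 1: convergence.* Since $\bar u$ is stationary and satisfies (S), it takes only the values $0$ and $1$. Thus $e_k=\langle1-2\bar u,u_k-\bar u\rangle$ tends to zero along a subsequence. It follows that $r_k\searrow0$ and $D_k\to0$. Lemma 2.2, applied to $\bar p$, gives $D_k\ge\|d_k\|_1^2/(4C)-Me_k\|d_k\|_1$. Hence
$$\|d_k\|_1\le4CMe_k+2\sqrt{CD_k}.$$
If $k$ is large and $e_k\le R$, then $e_k\le\sqrt{r_k/\theta}$ is small, and so $e_{k+1}\le R$. Therefore $e_k\to0$. Fix $k_0$ such that $e_k\le R_1$ for $k\ge k_0$. We may assume $r_k>0$ for these $k$, since otherwise the sequence is eventually equal to $\bar u$.

*Step 2: an error bound in terms of the steps.* Let $z_k:=r_k^{-1/2}$. By convexity of $r\mapsto r^{-1/2}$, (3.2) and Lemma 5.2,
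$$z_{k+1}\ge z_k+\tfrac12r_k^{-3/2}(r_k-r_{k+1})\ge z_k+c\min\{z_k,t_k\}\qquad\forall k\ge k_0,$$
where $c:=\min\{\sigma\kappa/2,\ (\gamma-1)/2,\ 1\}$. Define
$$\tau_{k_0}:=z_{k_0},\qquad\tau_{k+1}:=\tau_k+c\min\{\tau_k,t_k\}.$$
Then $\tau_k\le z_k$ by induction, that is,
$$\theta e_k^2\le r_k\le\tau_k^{-2}.\tag{5.2}$$
Moreover, $\tau_k\to\infty$ because $\inf_kt_k>0$.

*Step 3: the moving set shrinks.* Let $\tau_n\ge2\tau_{k_0}$, and let $k$ be the last index with $\tau_k\le\tau_n/2$. Since $\tau_{k+1}\le2\tau_k$, we have $\tau_k\ge\tau_n/4$. Also $T_n-T_k\ge\tau_n-\tau_k\ge\tau_n/2$. By (5.2), $\|p_j-\bar p\|_\infty\le4M/(\sqrt\theta\,\tau_n)$ for $j\ge k$. Lemma 3.3 and (S) now yield
$$Z_n\subset\{|\bar p|\le K_0/\tau_n\},\qquad\mu(Z_n)\le CK_0/\tau_n,\qquad K_0:=4M/\sqrt\theta+2.\tag{5.3}$$
In particular, $\rho_n\le2K_0/\tau_n$ and $\Psi(u_n)\le2CK_0^2\tau_n^{-2}$.

*Step 4: the steps grow.* Set $\beta:=\min\{1,\zeta/(MCK_0)\}$ and $h_n:=\min\{\beta\tau_n,\bar t\}$. By (3.2) and (5.3), we have $t_n\ge\min\{\gamma t_{n-1},h_n\}$ for large $n$. Since $h_n\le(1+c)h_{n-1}$,
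$$\frac{t_n}{h_n}\ge\min\Big\{\frac{\gamma}{1+c}\,\frac{t_{n-1}}{h_{n-1}},\ 1\Big\}.$$
As $\gamma>1+c$, we eventually have $t_n\ge h_n$, and thus
$$\tau_{n+1}\ge\tau_n+c\min\{\beta\tau_n,\bar t\}.\tag{5.4}$$
Together with (5.2) and Step 3, this proves both rates, with $q=(1+c\beta)^{-2}$. ∎

A finite $\bar t$ enters (5.4) only once the bound (5.2) on the residual has reached the order $\bar t^{-2}$. A large stepsize bound can therefore go unnoticed in a computation. Asymptotically, however, it determines the rate.

**Proposition 5.4.** *Let $\Omega\subset\mathbb R^d$ be open, $\mu$ the Lebesgue measure, and $\bar u$ stationary. Suppose that, on a ball $B\subset\Omega$ centered at $x_0$,*

- *$\bar p$ is of class $C^1$ with $\bar p(x_0)=0$ and $\nabla\bar p(x_0)\ne0$,*
- *the functions $\nabla f(u)$, $u\in U$, have a common Lipschitz constant $\Lambda$,*
- *$u_0$ is continuous.*

*Then there is $c>0$ such that the iterates (1.2) satisfy, for all positive stepsizes,*
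$$\|u_k-\bar u\|_{L^1(B)}\ge\frac c{1+T_k}\qquad\forall k\ge0.$$

*Proof.* Shrink $B$ so that $u_0$ oscillates by at most $\frac14$ on it. The projection onto $[0,1]$ is nonexpansive, so
$$|u_k(x)-u_k(x')|\le\tfrac14+\Lambda T_k|x-x'|\qquad\forall x,x'\in B.$$
Let $e:=\nabla\bar p(x_0)/|\nabla\bar p(x_0)|$. By the implicit function theorem, there are $c',h_0>0$ such that
$$E_h:=\{x\in B\mid x+he\in B,\ \bar p(x)<0<\bar p(x+he)\}$$
has measure at least $c'h$ for $h\le h_0$. Take $h:=\min\{h_0,1/(4\Lambda)\}/(1+T_k)$. On $E_h$, we have $\bar u(x)-\bar u(x+he)=1$, whereas $|u_k(x)-u_k(x+he)|\le\frac12$. Integration over $E_h$ gives $2\|u_k-\bar u\|_{L^1(B)}\ge c'h/2$. ∎

## 6. Prescribed steps and weighted conditions

Dirichlet conditions make $\bar p$ small near the boundary, which can destroy (S). They also weaken the influence of the control there. The following assumption records both effects.

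**Assumption 6.1.** The point $\bar u\in U$ is stationary, and there are a weight $w\colon\Omega\to(0,1]$, constants $M,C,\theta>0$ and $R\in(0,\infty]$ such that:

**W1** $\ |\nabla f(u)-\nabla f(v)|\le Mw\,\|u-v\|_w$ for all $u,v\in U$.

**W2** $\ \int_{\{|\bar p|\le\varepsilon\}}w\,d\mu\le C\varepsilon$ for all $\varepsilon>0$.

**W3** $\ \min\{r(u),\Psi(u)\}\ge\theta\|u-\bar u\|_w^2$ for all $u\in U$ with $\|u-\bar u\|_w\le R$.

By Lemma 5.2, Assumption 5.1 implies Assumption 6.1 with $w\equiv1$. If $f$ is convex, then $\Psi(u)\ge r(u)\ge\int|\bar p||u-\bar u|\,d\mu$. In this case, W3 follows from W2 and Lemma 2.2, with $R=\infty$. The iteration (1.2) does not involve $w$.

**Theorem 6.2.** *Under Assumption 6.1, there are $\alpha,\beta,K>0$, depending only on $M,C,\theta$, with the following property. Let $\tau_0>0$ satisfy $1/\tau_0\le2MR$ and $\|u_0-\bar u\|_w\le\alpha/\tau_0$. If*
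$$0<t_k\le\beta(\tau_0+T_k)\qquad\forall k\ge0,$$
*then the iterates (1.2) satisfy*
$$\|u_k-\bar u\|_w\le\frac K{\tau_0+T_k}\qquad\forall k\ge0.$$

The residual $r$ is no longer a suitable Lyapunov function, since it can be dominated by regions where $w$ is small. We remove their contribution by truncating $\bar p$ at a level $Ew$, and we halve $E$ from stage to stage.

Replacing $u$ by $1-u$ on $\{\bar p<0\}$ preserves (1.2) and all assumptions. Until the end of the proof of Theorem 6.2, we may thus assume $\bar u=0$ and $\bar p>0$. We also assume $\theta\le M$ and set
$$\alpha:=\frac\theta{48M^2},\qquad\beta_0:=\min\Big\{1,\frac1{6MC}\Big\}.$$

**Lemma 6.3.** *There is $\Theta=\Theta(M,C,\theta)\ge1$ with the following property. Let $0<E\le2MR$, $k\le n$ and $\|u_k\|_w\le\alpha E$. Suppose that*
$$t_j\le\beta_0/E\quad\text{and}\quad\|u_j\|_w>\alpha E/2\qquad\text{for }k\le j<n.$$
*Then $\|u_n\|_w\le E/(4M)$ and $T_n-T_k\le\Theta/E$.*

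*Proof.* Let $A:=\{\bar p\le Ew\}$ and $I:=\Omega\setminus A$. Write $h^A:=h\chi_A$ and $h^I:=h\chi_I$. By W2, $\int_Aw\,d\mu\le CE$. Define
$$F(u):=r(u)-\int_I(\bar p-Ew)\,u\,d\mu,\qquad\mathcal B:=\{u\in U\mid\|u\|_w\le E/(2M)\}.$$
For $u\in\mathcal B$, W1 gives $|\nabla f(u)-\bar p|\le Ew/2$. Hence
$$\begin{aligned}&\nabla F(u)=\nabla f(u),\quad|\nabla f(u)|\le\tfrac32Ew&&\text{on }A,\\&\tfrac12Ew\le\nabla F(u)\le\tfrac32Ew,\quad\nabla f(u)\ge\tfrac12\bar p&&\text{on }I.\end{aligned}\tag{6.1}$$
Integrating along the segment from $u^A$ to $u$ and using W3, we get
$$F(u)\ge r(u^A)+\tfrac E2\|u^I\|_w\ge\theta\|u^A\|_w^2+M\|u^I\|_w^2.$$
Integration from $0$ to $u$ gives an upper bound. Altogether,
$$\tfrac\theta2\|u\|_w^2\le F(u)\le\tfrac32E\|u\|_w\qquad\forall u\in\mathcal B.\tag{6.2}$$

*Step 1: descent of $F$.* We show by induction that $\|u_j\|_w\le E/(4M)$ and $F(u_j)\le\frac32\alpha E^2$ for $k\le j\le n$. This is clear for $j=k$. Suppose that it holds for some $j<n$, and put $D_j^A:=\int_A|p_j||d_j|\,d\mu$. By (6.1), we have $-u_j\le d_j^I\le0$ and
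$$\|d_j^A\|_w\le\tfrac32t_jE\cdot CE\le E/(4M).$$
Thus $u_{j+1}\in\mathcal B$. The Cauchy–Schwarz inequality and (3.1) give
$$\|d_j^A\|_w^2\le CE\,\|d_j^A\|_2^2\le CEt_jD_j^A\le D_j^A/(6M).$$
By W1, estimate (2.1) holds for $F$ in the norm $\|\cdot\|_w$. Therefore
$$F(u_{j+1})-F(u_j)\le-D_j^A-\tfrac E2\|d_j^I\|_w+M\|d_j^A\|_w^2+M\|d_j^I\|_w^2\le-\tfrac12D_j^A.$$
Now (6.2) and the choice of $\alpha$ give $\|u_{j+1}\|_w\le E/(4M)$, which completes the induction. Since $F(u_n)\ge0$, we also obtain
$$\sum_{j=k}^{n-1}D_j^A\le3\alpha E^2.\tag{6.3}$$

*Step 2: a lower bound for the descent.* Fix $\delta\in(0,1)$ with
$$C\delta\le\alpha/4,\qquad(MC^2+3C)\,\delta\le\theta\alpha^2/32.$$
Let $k\le j<n$ with $T_j-T_k\ge2/(\delta E)$. By (6.1), $u_j$ vanishes on $I\cap\{\bar p>\delta E\}$. Hence $\|u_j^I\|_w\le C\delta E$ and $\|u_j^A\|_w\ge\alpha E/4$.

Let $v$ attain the maximum in $\Psi(u_j^A)$. It vanishes on $I$, where $\nabla f(u_j^A)>0$. By W3 and W1,
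$$\frac{\theta\alpha^2E^2}{16}\le\langle\nabla f(u_j^A),u_j^A-v\rangle\le\int_A|p_j|\,m(u_j)\,d\mu+MC^2\delta E^2.$$
Let $A':=A\cap\{|p_j|<\delta^2E\}$. We split this set according to whether $w\le\delta$. Since $A\cap\{w\le\delta\}\subset\{\bar p\le\delta E\}$,
$$\int_{A'}|p_j|\,d\mu\le\tfrac32E\int_{\{\bar p\le\delta E\}}w\,d\mu+\delta E\int_Aw\,d\mu\le3C\delta E^2.$$
On $A\setminus A'$, (3.1) and $t_j\delta^2E\le1$ imply $|d_j|\ge t_j\delta^2E\,m(u_j)$. Combining these estimates yields
$$D_j^A\ge c\,t_jE^3,\qquad c:=\delta^2\theta\alpha^2/32.$$
By (6.3), the steps $t_j$ considered here sum to at most $3\alpha/(cE)$. The remaining ones sum to at most $(2/\delta+1)/E$. We can take $\Theta:=1+2/\delta+3\alpha/c$. ∎

*Proof of Theorem 6.2.* Set $\beta:=\beta_0/(2\Theta)$ and $E_i:=2^{-i}/\tau_0$. Let $k_i$ be the first index $k$ with $\|u_k\|_w\le\alpha E_i$, or $\infty$ if there is none. We claim that
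$$\|u_n\|_w\le\frac{E_i}{4M}\quad\text{and}\quad\tau_0+T_n\le\frac{2\Theta}{E_i}\qquad\text{for all finite }n\in[k_i,k_{i+1}].\tag{6.4}$$
Suppose that $\tau_0+T_{k_i}\le\Theta/E_i$. This is true for $i=0$, since $k_0=0$. If the bounds in (6.4) hold at all $j$ with $k_i\le j<n$, then $t_j\le\beta_0/E_i$ for these $j$. Lemma 6.3 then gives (6.4) at $n$. For $n=k_{i+1}$, we recover the starting hypothesis with $i+1$ in place of $i$. This proves the claim.

Multiplying the two bounds gives the assertion with $K:=\Theta/(2M)$. An index not covered by (6.4) exceeds every $k_i$. In that case the iteration has already reached $\bar u$, where it stays. ∎

For convex problems, the result is global.

**Corollary 6.4.** *Let $f$ be convex, and let W1 and W2 hold at a minimizer $\bar u$. There are $t_*>0$ and $\gamma_*>1$ such that, for all $u_0\in U$, $t_0\in(0,t_*]$ and $\gamma\in(1,\gamma_*]$, the steps $t_k=t_0\gamma^k$ give*
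$$\|u_k-\bar u\|_w=O(\gamma^{-k}).$$
*All these steps pass (Q). Hence they are the steps of Algorithm 3.1 with $t_{-1}=t_0/\gamma$ and $\bar t=\infty$.*

*Proof.* We apply Theorem 6.2 with $R=\infty$ and $\tau_0:=\alpha/\mu(\Omega)$. Put $K_0:=4MK+2$, and decrease $\beta$ so that $\beta MCK_0\le1$. Let $t_*:=\beta\tau_0$, $\gamma_*:=1+\beta$ and $\tau_n:=\tau_0+T_n$. Then $t_n=t_0+(\gamma-1)T_n\le\beta\tau_n$, and the rate follows.

If $\tau_n<2\tau_0$, then $t_nM\mu(\Omega)\le2\alpha M\le1$, so (Q) holds. Otherwise, Step 3 in the proof of Theorem 5.3 applies with the bound $\|p_j-\bar p\|_\infty\le MK/\tau_j$. It gives $Z_n\subset\{|\bar p|\le K_0/\tau_n\}$. By W2,
$$M\|d_n\|_w^2\le\frac{MCK_0}{\tau_n}\|d_n\|_2^2\le\frac1{t_n}\|d_n\|_2^2.$$
The weighted form of (2.1) now implies (Q). ∎

## 7. Consequences for elliptic bang-bang control

We turn to the problem of [WW, Section 7]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $y_d\in L^2(\Omega)$, and let $a\in C^2(\mathbb R)$ be nondecreasing. On $U=\{u_a\le u\le u_b\}$, consider
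$$f(u)=\tfrac12\|y-y_d\|_2^2,\qquad-\Delta y+a(y)=u,\quad y\in H_0^1(\Omega).$$
The gradient $p=\nabla f(u)\in H_0^1(\Omega)$ solves $-\Delta p+a'(y)p=y-y_d$. States and adjoint states are bounded in $L^\infty(\Omega)$, uniformly in $u\in U$. Assumption 2.1 holds by [WW, Lemma 7.4].

### 7.1. Regular switching sets

Call a stationary point $\bar u$ *regular* if (S) holds, $\bar p\in C^1(\Omega)$, and $\nabla\bar p\ne0$ at every zero of $\bar p$ in $\Omega$. By [WW, Theorem 7.2], the following are equivalent at a regular point:

- quadratic growth in $L^1$;
- the PŁK property in $L^1$ together with strict local minimality;
- the second-order condition that $f''(\bar u)$ plus the weak* second subderivative of the indicator function of $U$ is positive on all nonzero Radon measures.

**Theorem 7.1.** *Let $(u_k)_k$ be generated by Algorithm 3.1. Suppose that a weak accumulation point $\bar u$ is regular and satisfies one of these conditions.*

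(i) *If $\bar t=\infty$, then $\|u_k-\bar u\|_1$, $r(u_k)$ and $\Psi(u_k)$ tend to zero R-linearly.*

(ii) *Let $\bar t<\infty$, and let $u_0$ be continuous near some zero $x_0\in\Omega$ of $\bar p$. Then there are $c,K>0$ such that, for all large $k$,*
$$\frac ck\le\|u_k-\bar u\|_1\le\frac Kk,\qquad\frac c{k^2}\le r(u_k)\le\frac K{k^2}.$$

*Proof.* By the cited equivalence, Assumption 5.1 holds. Theorem 5.3 gives (i) and the upper bounds in (ii).

For $u\in U$, both $p-\bar p$ and
$$-\Delta(p-\bar p)=y-\bar y-a'(y)p+a'(\bar y)\bar p$$
are uniformly bounded in $L^\infty(\Omega)$. Interior gradient estimates and $\bar p\in C^1(\Omega)$ show that the functions $p$ have a common Lipschitz constant near $x_0$. Since $T_k\le k\bar t$, Proposition 5.4 and quadratic growth give the lower bounds. ∎

### 7.2. The unit square

The experiments in [WW] use $\Omega=(0,1)^2$. On this domain, the $L^2$-method can be asymptotically faster than (1.1).

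**Theorem 7.2.** *Let $\Omega=(0,1)^2$ and $y_d\in L^\infty(\Omega)$.*

(i) *No $\bar u\in U$ satisfies (S).*

(ii) *Let $(u_k)_k$ satisfy (1.1) with arbitrary $L_k\ge L_a>0$. Let $\bar u\in U$ be such that $|u_0-\bar u|$ is bounded away from zero near a corner. Then there is no $q<1$ with $\|u_k-\bar u\|_1=O(q^k)$.*

(iii) *Let $a=0$, and suppose that the minimizer $\bar u$ satisfies W2 with $w=\operatorname{dist}(\cdot,\partial\Omega)^{1/2}$. If $t_{-1}$ and $\gamma-1$ are sufficiently small, then Algorithm 3.1 with $\bar t=\infty$ satisfies $\|u_k-\bar u\|_1=O(\gamma^{-2k/3})$ for every $u_0\in U$.*

*Proof.* (i) For $K>0$, define
$$\psi(x):=Kx_1x_2\log\frac2{x_1+x_2}.$$
This function is nonnegative and Lipschitz continuous on $\bar\Omega$, and
$$-\Delta\psi=K\Big(2-\frac{2x_1x_2}{(x_1+x_2)^2}\Big)\ge\frac32K.$$
For large $K$, the weak maximum principle gives $|\nabla f(u)|\le\psi$ for all $u\in U$. For every $\eta\in(0,1)$, monotone convergence shows that
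$$\frac1s\,\mu\big(\{\psi<s\}\cap(0,\eta)^2\big)\ge\int_0^\eta\min\Big\{\frac\eta s,\ \frac1{Kx_1\log(2/x_1)}\Big\}\,dx_1\longrightarrow\infty\tag{7.1}$$
as $s\searrow0$. This excludes (S).

(ii) By symmetry, we may take the corner to be the origin. Put
$$\nu(s):=\int_{\{\psi<s\}}|u_0-\bar u|\,d\mu,\qquad s_j:=L_a\|u_{j+1}-u_j\|_1.$$
By (7.1), $\nu(s)/s\to\infty$ as $s\searrow0$. By Lemma 3.4, step $j$ leaves the control unchanged on $\{\psi<s_j\}$. Hence only steps with $s_j<s$ act on $\{\psi<s\}$. If $u_k\to\bar u$ in $L^1$, it follows that
$$L_a\,\nu(s)\le\sum_{j:\,s_j<s}s_j.$$
We multiply by $s^{-2}$ and integrate over $(\varepsilon,1)$ to obtain
$$L_a\int_\varepsilon^1\frac{\nu(s)}{s^2}\,ds\le\sum_j\min\{1,\ s_j/\varepsilon\}.$$
If $\|u_k-\bar u\|_1=O(q^k)$, then $s_j=O(q^j)$, and the right-hand side is $O(\log(1/\varepsilon))$. The left-hand side divided by $\log(1/\varepsilon)$ tends to infinity. This is a contradiction.

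(iii) Let $\mathcal G$ be the inverse of the Dirichlet Laplacian. On a convex domain, it maps $L^2$ boundedly into $H^2\cap H_0^1$, see [Grisvard 1985, Chapter 3]. This space embeds into $C^{0,1/2}(\bar\Omega)$. Thus $|\mathcal G\varphi|\le cw\|\varphi\|_2$, and duality gives $\|\mathcal Gh\|_2\le c\|h\|_w$. Since $\nabla f(u)-\nabla f(v)=\mathcal G^2(u-v)$, condition W1 holds, and Corollary 6.4 applies. Finally, splitting off a boundary strip of width $s$ gives
$$\|u_k-\bar u\|_1\le4s(u_b-u_a)+s^{-1/2}\|u_k-\bar u\|_w.$$
Take $s=\gamma^{-2k/3}$. ∎

**Example 7.3.** Parts (ii) and (iii) can apply to the same problem. Let $a=0$, take any $\phi\in C^2([0,1])$ with values in $(0,1)$, and define
$$\bar p(x):=(\phi(x_2)-x_1)\sin(\pi x_1)\sin(\pi x_2).$$
Let $\bar u:=u_a$ where $\bar p>0$ and $\bar u:=u_b$ elsewhere. For $y_d:=\mathcal G\bar u+\Delta\bar p\in L^\infty(\Omega)$, we have $\nabla f(\bar u)=\bar p$, so $\bar u$ is the minimizer.

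For fixed $x_2$, the set $\{x_1\mid|\bar p(x)|\le\varepsilon\}$ has length at most $K\varepsilon/\sin(\pi x_2)$, where $K$ depends only on $\phi$. Since $w\le\sin(\pi x_2)^{1/2}$, integration in $x_2$ gives W2. From the starting point $u_0\equiv u_b$ used in [WW], the $L^2$-method of part (iii) therefore converges linearly, while (1.1) does not.

The obstruction in part (ii) is again a stepsize bound, and we make no claim about (1.1) with $L_k\to0$. We also leave open whether part (iii) holds for every $\gamma>1$.

### 7.3. A negative result

The PŁK property alone suffices for linear convergence of (1.1). Our last example shows that it does not suffice for Algorithm 3.1.

**Example 7.4.** Let $\Omega=[-2,-1]\cup[0,1]$, $U=\{0\le u\le1\}$, and
$$f(u):=\tfrac12\eta(u)^2+\int_0^1x\,u(x)\,dx,\qquad\eta(u):=\int_{-2}^{-1}u\,dx-\tfrac12.$$
This function is convex, with $M=1$ and $\min f=0$. At every minimizer, the gradient vanishes on $[-2,-1]$, so (S) fails.

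We have $|\eta(u)|\le\rho(u)$ and $u=0$ on $(\rho(u),1]$. Hence $f\le\rho^2$ on $U$. For (1.1) with $L_k=1$, Lemma 3.4 and (2.1) give
$$f(u_{k+1})\le4\|u_{k+1}-u_k\|_1^2\le8\big(f(u_k)-f(u_{k+1})\big).$$
Thus the $L^1$-method converges linearly.

Now run Algorithm 3.1 with test (Q), $\gamma=2$, $\zeta=\frac12$, $t_{-1}=\frac23$ and $\bar t=\infty$. Start from $u_0=\frac34$ on $[-2,-1]$ and $u_0=(1-2x)_+$ on $[0,1]$. Put
$$\tau_k:=2+T_k,\qquad\eta_k:=\eta(u_k),\qquad W_k:=3\tau_k^3\eta_k^2.$$
Then $u_k=\frac12+\eta_k$ on the first interval and $u_k=(1-\tau_kx)_+$ on the second. On the second interval, a trial update has squared $L^2$-norm $t^2/(3\tau_k(\tau_k+t)^2)$. If the projection is inactive on the first interval, (Q) is therefore equivalent to
$$(t-1)(1+t/\tau_k)^2\,W_k\le1.\tag{7.2}$$
If it is active, then $(t-1)|\eta_k|>\frac12$, so (7.2) fails. Test (Q) fails too, because the trial value is at least $\frac18>f(u_0)$. Hence (7.2) always decides acceptance, and
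$$\eta_{k+1}=(1-t_k)\eta_k,\qquad W_{k+1}\ge(1-t_k)^2W_k.$$

The value $t=\frac23$ is always accepted, so $t_k\in\{\frac23,\frac43,\frac83,\dots\}$. By (7.2) and $\tau_k\ge2$, the rejection of a trial $t\le\frac83$ implies $W_k>\frac1{10}$. We have $W_0=\frac32$, and there are three cases.

- If $t_k=\frac23$, then $\frac43$ was rejected, so $W_{k+1}>\frac1{90}$.
- If $t_k=\frac43$, then $\frac83$ was rejected or $t_{k-1}=\frac23$. In both cases $W_k>\frac1{90}$, so $W_{k+1}>\frac1{810}$.
- If $t_k\ge\frac83$, then $W_{k+1}\ge W_k$.

Consequently $W_k>\frac1{810}$ for all $k$, and (7.2) gives $t_k\le811$. We conclude that
$$f(u_k)\ge\frac1{6\tau_k^2}\ge\frac1{6(2+811k)^2}.$$
The singular region keeps the steps bounded although the algorithm does not, and in this example the change of norm does improve the rate.
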